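\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm,geometry,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\na}{\nabla}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\negl}{O(N^{-\infty})}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\dive}{div}

\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Uniform log-Sobolev inequalities for moderately interacting particles with flat-convex repulsion on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
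\maketitle

\begin{abstract}
We consider $N$ particles on the $d$-dimensional torus, without external potential, interacting through $N^{-1}\varepsilon^{-d}W(\cdot/\varepsilon)$. The kernel $W$ is smooth, compactly supported, non-negative and positive definite, and its amplitude is arbitrary. We prove a log-Sobolev inequality for the Gibbs measure with a constant independent of both $N$ and $\varepsilon$, provided the number $N\varepsilon^d$ of neighbours of a particle exceeds a power of $\ln N$. This goes from the mean field scaling through the whole moderate regime $\varepsilon=N^{-\alpha}$, $0<\alpha<1/d$, where the uniform one-particle inequalities assumed by Wang and by Monmarch\'e are false. We also show that, in this regime, the result fails for some arbitrarily small non-negative kernels which are not positive definite.
\end{abstract}

\section{Settings and results}

\subsection{Notations}

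Let $\T^d=\R^d/\mathbb Z^d$, $d\geqslant1$. Given an even compactly supported function $W$ on $\R^d$ and $\varepsilon\in(0,1]$, let $W_\varepsilon$ be the periodization of $\varepsilon^{-d}W(\cdot/\varepsilon)$. For $N\geqslant2$ and $\bx\in(\T^d)^N$, set
\begin{equation}\label{eq:Gibbs}
U_N(\bx)=\frac1N\sum_{i<j}W_\varepsilon(x_i-x_j)\,,\qquad m_*^N\propto e^{-U_N}\,.
\end{equation}
This is the particle system of the energy $F(\mu)=\frac12\iint W_\varepsilon(x-y)\mu(\dd x)\mu(\dd y)$. If the Fourier transform $\hat W$ is non-negative, then $F$ is flat-convex, that is, convex along linear interpolations.

The relative entropy and the Fisher information are
\[\cH(\nu|\mu)=\int\ln\frac{\dd\nu}{\dd\mu}\,\dd\nu\,,\qquad \cI(\nu|\mu)=\int\Big|\na\ln\frac{\dd\nu}{\dd\mu}\Big|^2\dd\nu\,.\]
A log-Sobolev inequality (LSI) with constant $\rho$ for $\mu$ means that $2\rho\cH(\nu|\mu)\leqslant\cI(\nu|\mu)$ for all $\nu$. No symmetry is required of $\nu$. A Poincar\'e inequality with constant $\rho$ means that $\rho\Var_\mu f\leqslant\int|\na f|^2\dd\mu$ for all smooth $f$. We denote by $m_i$ and $\nu_i$ the conditional laws of $x_i$ given $\bx_{\neq i}$ under $m_*^N$ and under $\nu$.

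\subsection{Motivations and related works}

\paragraph{General bibliography.} The measure $m_*^N$ is the equilibrium of
\begin{equation}\label{eq:Langevin}
\dd\bX_t=-\na U_N(\bX_t)\dd t+\sqrt2\,\dd\bm B_t\,,
\end{equation}
and its LSI constant is the rate of convergence of this process in entropy \cite{BGL}. A particle typically interacts with about $N\varepsilon^d$ others. Fixed $\varepsilon$ is the mean field scaling. Fixed $N\varepsilon^d$ is the hydrodynamic scaling \cite{Varadhan}. In between lies the moderate regime of Oelschl\"ager \cite{Oelschlager}, where $\varepsilon\to0$ and $N\varepsilon^d\to\infty$. The limit equation is then the local one $\partial_t\mu=\Delta\mu+\frac12\hat W(0)\Delta(\mu^2)$. Kernels of shrinking range are the basis of particle approximations of non-linear diffusions \cite{LMG,FP}. For conservative lattice systems, the LSI at the diffusive scale goes back to Lu and Yau \cite{LuYau}.

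\paragraph{Specific recent works.} For a fixed flat-convex energy, uniform-in-$N$ LSI were proven by Wang \cite{Wang} and by Chewi, Nitanda and Zhang \cite{CNZ}, after the weak coupling result \cite{GLWZ}. Our starting point is the note \cite{Monmarche} of Monmarch\'e, which allows some concavity and whose main example has a positive definite short-range repulsion of any strength. We ask whether the range of such a repulsion may vanish as $N\to\infty$.

The proofs of \cite{Wang,Monmarche} meet two obstacles. First, they require a Poincar\'e inequality for $m_i$ uniformly in $\bx_{\neq i}$. Spreading the other particles over a sphere of radius $3\varepsilon$ builds a cage, so the best such constant is at most $C\varepsilon^{-2}e^{-c\varepsilon^{-d}}$. Second, they subtract from this constant a self-interaction term of order $(N\varepsilon^{d+2})^{-1}$, which diverges when $\varepsilon\ll N^{-1/(d+2)}$.

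Since then, uniform LSI have been derived from conditions on the limiting free energy in \cite{BBD,Monmarche2}, and Delgadino, Gvalani and Rosenzweig \cite{DGR} identified the limit of the constant on the torus. Coulomb interactions are treated in \cite{Rosenzweig,BeckerMenegaki,GLNW}. These works keep the range of the interaction fixed. We are not aware of an earlier uniform LSI for~\eqref{eq:Gibbs} with $\varepsilon=N^{-\alpha}$, for any $\alpha>0$.

\subsection{Results}

The first step is an approximate tensorization of the entropy, in the sense of \cite{Marton,CMT}. It involves no geometry.

\begin{assu}\label{assu:AT}
$(E,\pi)$ is a standard Borel probability space, and $w:E^2\to[0,\infty)$ is measurable, bounded and symmetric. For some $a>0$ and $0\leqslant\lambda<e^{-a}/2$,
\[\sup_x\int w(x,y)\pi(\dd y)\leqslant a\,,\qquad \iint w(x,y)g(x)g(y)\pi(\dd x)\pi(\dd y)\geqslant-\lambda\int g^2\dd\pi\quad\forall g\in L^2(\pi)\,.\]
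\end{assu}

\begin{thm}\label{thm:AT}
Under Assumption~\ref{assu:AT}, let $m_*^N\propto\exp\big(-\frac1N\sum_{i<j}w(x_i,x_j)\big)\pi^{\otimes N}$. There is $C=C(a,\lambda)$ such that, if $N\geqslant C(1+\|w\|_\infty)$, every $\nu$ with $\cH(\nu|m_*^N)<\infty$ satisfies
\[\cH(\nu|m_*^N)\leqslant C\sum_{i=1}^N\E_\nu\,\cH(\nu_i|m_i)\,.\]
\end{thm}

This is proven in Section~\ref{sec:AT}. Our main result requires the following.

\begin{assu}\label{assu:LSI}
$W\in\mathcal C^\infty(\R^d)$ is even, supported in the unit ball and not identically zero. Moreover $W\geqslant0$ and $\hat W\geqslant0$.
\end{assu}

For instance, $W=G*G$ is allowed for any smooth, even, non-zero $G\geqslant0$ supported in the ball of radius $1/2$, however large.

\begin{thm}\label{thm:LSI}
Under Assumption~\ref{assu:LSI}, let $p=7d(d+2)(d+5)$. There is $\rho=\rho(d,W)>0$ such that the measure~\eqref{eq:Gibbs} satisfies an LSI with constant $\rho$ for all $N\geqslant2$ and $\varepsilon\in(0,1]$ with
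\begin{equation}\label{eq:range}
N\varepsilon^d\geqslant(\ln N)^p\,.
\end{equation}
\end{thm}

The proof takes Sections~\ref{sec:pressure} and~\ref{sec:LSI}. Since $x_1$ is uniform under $m_*^N$, the Poincar\'e and LSI constants never exceed $4\pi^2$. By a change of scale and the usual entropy decay \cite[Theorem 5.2.1]{BGL}, we get:

\begin{cor}\label{cor}
Let Assumption~\ref{assu:LSI} hold.
\begin{enumerate}
\item Under~\eqref{eq:range}, the law $\nu_t$ of~\eqref{eq:Langevin} satisfies $\cH(\nu_t|m_*^N)\leqslant e^{-2\rho t}\cH(\nu_0|m_*^N)$.
\item Consider $N=nL^d\geqslant2$ particles in a periodic box of side $L\geqslant1$, with pair potential $W/n$. If $N\leqslant\exp(n^{1/p})$, the optimal LSI constant lies between $\rho L^{-2}$ and $4\pi^2L^{-2}$.
\end{enumerate}
\end{cor}

\subsection{Discussion and examples}

\subsubsection{No room for concavity at short range}

In view of \cite{Monmarche}, one may hope to replace $\hat W\geqslant0$ by $\hat W\geqslant-\lambda$ with $\lambda$ small. Theorem~\ref{thm:AT} tolerates this, but Theorem~\ref{thm:LSI} does not.

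\begin{prop}
Let $W\geqslant0$ be smooth, even and supported in the unit ball, with $W(x)=b|x|^2/2$ for $|x|\leqslant1/2$, where $b>0$. The Poincar\'e constant of~\eqref{eq:Gibbs} is at most $CN\varepsilon^{-2}e^{-c\varepsilon^{-d}}$, where $c,C>0$ depend only on $d$ and $W$.
\end{prop}

\begin{proof}
Let $\Lambda=\max_i|x_i-x_1|$ and $f=\min(1,(2-8\Lambda/\varepsilon)_+)$. On $\{\Lambda\leqslant\varepsilon/4\}$ we have $U_N=\frac b2\varepsilon^{-d-2}\sum_i|x_i-\bar x|^2$, with $\bar x$ the barycentre. On this set, up to a constant factor, $(x_i-x_1)_{i}$ thus has the density of the differences of independent Gaussian vectors of covariance $b^{-1}\varepsilon^{d+2}I_d$. For these vectors, $\Lambda>\varepsilon/8$ with probability $q\leqslant2dNe^{-c\varepsilon^{-d}}$. Hence
\[\int|\na f|^2\dd m_*^N\leqslant C\varepsilon^{-2}\frac q{1-q}\int f^2\dd m_*^N\,.\]
By Jensen's inequality $m_2$ has density at most $e^{\hat W(0)}$. So, for small $\varepsilon$, the support of $f$ has measure at most $1/2$, and $\Var f\geqslant\frac12\int f^2\dd m_*^N$. If $q>1/2$ or $\varepsilon$ is not small, the claim follows from the bound $4\pi^2$.
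\end{proof}

Such a kernel can be multiplied by an arbitrarily small number. For $\varepsilon=N^{-\alpha}$, $0<\alpha<1/d$, the entropy then tensorizes while the spectral gap is stretched-exponentially small. So Theorem~\ref{thm:LSI} cannot follow from Theorem~\ref{thm:AT} alone: flat-convexity must be used again, to dissolve very dense clusters.

\subsubsection{Strategy and origin of the tools}

After Theorem~\ref{thm:AT}, we have to bound the conditional entropies by the Fisher information. This is false for each particle separately, and we prove it after summation over the particles. The idea is that the particles which form a cage carry enough Fisher information to pay for those it traps.

At very high densities, this comes from the balance of forces. Flat-convexity makes the stress nearly isotropic, so that a drop of pressure is costly (Section~\ref{sec:pressure}). At lower densities, we condition on a noisy observation of the density. This leads to a deterministic mean field relation with a small error, which can be removed (Section~\ref{sec:LSI}). The outcome is a defective LSI whose defect tends to $0$.

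Several tools are borrowed. The Bochner identity in Lemma~\ref{lem:Bochner} comes from \cite{BCDP}. Its combination with positive definiteness is due to \cite{KKO}, see also \cite{GJMPPS}. The recursion along the chain rule is in the spirit of \cite{LuYau}. The virial expression of the pressure is classical \cite{Varadhan}, and so is the sign of the dissipation $\cD$ below \cite{Oelschlager,LMG}. The noise is the Laplace mechanism of \cite{DMNS}, and Lemma~\ref{lem:det} uses exponential weights as in \cite{CT}.

\subsubsection{What is not proven}

Theorem~\ref{thm:LSI} covers neither external potentials nor the case where $N\varepsilon^d$ is a large constant, although Theorem~\ref{thm:AT} applies to both (for bounded external potentials). We have not optimized $p$ or $\rho$.

\section{Tensorization of the entropy}\label{sec:AT}

Here constants depend only on $(a,\lambda)$. We add to $E$ a point $\partial$, standing for an absent particle, with $w(\partial,\cdot)=0$. Let $U=\frac1N\sum_{i<j}w(x_i,x_j)$ and $\Phi_i=\frac1N\sum_{j\neq i}w(\cdot,x_j)$. If $\Phi\geqslant0$ and $\int\Phi\,\dd\pi\leqslant a$, Jensen's inequality shows that the probability density $q_\Phi\propto e^{-\Phi}$ with respect to $\pi$ satisfies
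\begin{equation}\label{eq:qPhi}
e^{-\Phi}\leqslant q_\Phi\leqslant e^{a-\Phi}\,.
\end{equation}
This applies to $m_i=q_{\Phi_i}\pi$. Write $\bx^{j,y}$ for $\bx$ with $x_j$ replaced by $y$, and
\[\na_{j,y}f=f(\bx^{j,y})-f(\bx)\,,\qquad D_{j,y}f=f(\bx^{j,y})-f(\bx^{j,\partial})\,.\]
Fix $i$ and $\bx_{<i}$. Let $\bar m$ be the conditional law of $(x_j)_{j\geqslant i}$ under $m_*^N$. The indices $j,k$ below are at least $i$.

\begin{lem}\label{lem:Bochner}
There is $\tau>0$ such that the following holds if $\tau N\geqslant1+\|w\|_\infty$. Let $G$ be a bounded function on $(E\cup\{\partial\})^{N-i+1}$ with $|D_{j,y}G|\leqslant\tau$ and $|D_{j,y}D_{k,z}G|\leqslant\Gamma(y,z)/N$ for $j\neq k$. Here $\Gamma\leqslant N$ is symmetric and $\sup_y\int\Gamma(y,\cdot)\dd\pi\leqslant\tau$. Then, under the probability measure proportional to $e^G\bar m$, every bounded $f$ satisfies
\[\Var f\leqslant C\sum_j\E\int(\na_{j,y}f)^2\pi(\dd y)\,.\]
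\end{lem}

\begin{proof}
Let $r_j(y)=e^{-D_{j,y}(U-G)}$, so that $r_j\leqslant e^\tau$ and $\int r_j\dd\pi\geqslant e^{-a-\tau}$. Set $g_j(y)=r_j(y)\na_{j,y}f$ and
\[\mathcal L_jf=\int g_j\dd\pi=(\E_jf-f)\int r_j\dd\pi\,,\]
where $\E_j$ is the conditional expectation given $\bx_{\neq j}$. The operator $\mathcal L_j$ is bounded and self-adjoint. Its Dirichlet form $\mathcal E_j=\frac12\E\int r_j(y)(\na_{j,y}f)^2\pi(\dd y)$ satisfies
\[\E(\mathcal L_jf)^2\geqslant e^{-a-\tau}\mathcal E_j\,,\qquad\E\|g_j\|_{L^2(\pi)}^2\leqslant2e^\tau\mathcal E_j\,.\]
For $j\neq k$, let $A(y,z)=D_{j,y}D_{k,z}(U-G)$. The weight $e^{G-U}r_j(y)r_k(z)e^{-A(y,z)}$ is invariant under each of the exchanges $x_j\leftrightarrow y$ and $x_k\leftrightarrow z$. The average of $\na_{j,y}f\,\na_{k,z}f$ over the group they generate is $\frac14(\na_{j,y}\na_{k,z}f)^2\geqslant0$. Therefore
\[\E[\mathcal L_jf\,\mathcal L_kf]\geqslant\E\iint\big(1-e^{-A(y,z)}\big)g_j(y)g_k(z)\pi(\dd y)\pi(\dd z)\,.\]
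Now $|N(1-e^{-A})-w|\leqslant w^2/N+2\Gamma$. By Schur's test, the latter kernel has norm at most $(a+2)\tau$ on $L^2(\pi)$, and $w$ has norm at most $a$. We sum over $j\neq k$, add and subtract the terms $j=k$ for the kernel $w$, and apply Assumption~\ref{assu:AT} to $\sum_jg_j$. This gives
\[\E\Big(\sum_j\mathcal L_jf\Big)^2\geqslant\Big(e^{-a-\tau}-2e^\tau\big(\lambda+(2a+2)\tau\big)\Big)\sum_j\mathcal E_j\,.\]
The prefactor is positive for small $\tau$. As the kernel of $\sum_j\mathcal L_j$ consists of the constants, it is a lower bound on the spectral gap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:AT}]
Let $\bar\nu$ be the conditional law of $(x_j)_{j\geqslant i}$ under $\nu$. Set
\[\bar q=\E_{\bar m}q_{\Phi_i}\,,\qquad\tilde q=\E_{\bar\nu}q_{\Phi_i}\,,\qquad u=\tilde q/\bar q-1\,,\qquad S=\int u^2\bar q\,\dd\pi\,.\]
Thus $\bar q$ is the density of $x_i$ under $\bar m$. We claim that
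\begin{equation}\label{eq:S}
S\leqslant\frac CN\cH(\bar\nu|\bar m)\,.
\end{equation}
Let $\Phi^0=\frac1N\sum_{j<i}w(\cdot,x_j)$. The one-particle marginals of $\bar m$ have densities at most $e^a$, so that $\bar q\geqslant\exp(-\Phi^0-ae^a)$ by Jensen's inequality. Hence $q_\Phi\leqslant C\bar q\leqslant C$ whenever $\Phi\geqslant\Phi^0$ and $\int\Phi\,\dd\pi\leqslant a$. In particular $|u|\leqslant C$.

Let $G=N\int uq_{\Phi_i}\dd\pi$, so that $\E_{\bar\nu}G-\E_{\bar m}G=NS$. Inserting a particle $j>i$ at $y$ adds $w(\cdot,y)/N$ to $\Phi_i$. Along the linear interpolation of the potential, the first derivative of $G$ is minus the covariance of $u$ and $w(\cdot,y)$ under some $q_\Phi$ as above. For two insertions, the mixed derivative is $1/N$ times the third joint cumulant of $u$, $w(\cdot,y)$ and $w(\cdot,z)$. Therefore
\begin{align*}
|D_{j,y}G|&\leqslant h(y):=C\int(1+w(\cdot,y))|u|\bar q\,\dd\pi\,,\\
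N|D_{j,y}D_{k,z}G|&\leqslant C\int(1+w(\cdot,y))(1+w(\cdot,z))\dd\pi\,.
\end{align*}
We have $h\leqslant C$ and, by Schur's test, $\int h^2\dd\pi\leqslant CS$. So Lemma~\ref{lem:Bochner} applies to $tG$ for $0\leqslant t\leqslant t_1$, with $t_1>0$ a constant. The tilted measure has bounded one-particle marginal densities, and $|\na_{j,y}G|\leqslant h(y)+h(x_j)$. The variance of $G$ under this measure is thus at most $CNS$. Integrating twice in $t$ gives $\ln\E_{\bar m}e^{t(G-\E_{\bar m}G)}\leqslant Ct^2NS$. By the entropy inequality,
\[tNS\leqslant\cH(\bar\nu|\bar m)+Ct^2NS\,,\]
and a small $t$ yields~\eqref{eq:S}.

Let $\gamma=\E_{\bar\nu}\nu_i$ be the law of $x_i$ under $\bar\nu$. By the entropy inequality, then the joint convexity of $\cH$,
\[\cH(\gamma|\bar q\pi)=\cH(\gamma|\tilde q\pi)+\int\ln\frac{\tilde q}{\bar q}\dd\gamma\leqslant2\cH(\gamma|\tilde q\pi)+\ln(1+S)\leqslant2\E_{\bar\nu}\cH(\nu_i|m_i)+S\,.\]
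We average over $\bx_{<i}$ under $\nu$ and write $H_i=\E_\nu\cH(\bar\nu|\bar m)$. The chain rule and~\eqref{eq:S} give
\[H_i-H_{i+1}\leqslant2\E_\nu\cH(\nu_i|m_i)+\frac CNH_i\,.\]
Since $H_{N+1}=0$ and $H_1=\cH(\nu|m_*^N)$, the result follows with the constant $2(1-C/N)^{-N}$.
\end{proof}

\section{Pressure estimates}\label{sec:pressure}

\subsection{Microscopic units}

From now on Assumption~\ref{assu:LSI} and~\eqref{eq:range} hold, and constants $c,C>0$ depend only on $(d,W)$. We may take $N$ large: for bounded $N$, $U_N$ is bounded and the Holley--Stroock lemma applies. We may also assume that $L=1/\varepsilon$ is an integer. Indeed, replacing $\varepsilon$ by $1/\lfloor1/\varepsilon\rfloor$ amounts to dilating $W$ by a factor in $(1/2,1]$, and our constants are uniform over these dilates.

We dilate the torus to $\T=(\R/L\mathbb Z)^d$, with normalized Lebesgue measure $\pi$, and still denote the periodized kernel by $W$. Set
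\[n=NL^{-d}\,,\qquad a=\hat W(0)\,,\qquad\ell=\ln N\,,\qquad R=\ell^2\,,\qquad M=\ell^{6d}\,.\]
Then $n\geqslant\ell^p$ and $U_N=\frac1n\sum_{i<j}W(x_i-x_j)$, and we want an LSI with constant $cL^{-2}$. Fix $\nu$ with a smooth positive density, and let
\[b_i=\na_i\ln\frac{\dd\nu}{\dd m_*^N}\,,\qquad\cI=\cI(\nu|m_*^N)=\E_\nu\sum_i|b_i|^2\,.\]
A term $\negl$ is smaller than any power of $1/N$, uniformly in $\nu$ and $L$. To a configuration we associate
\[\sigma=\frac1n\sum_i\delta_{x_i}\,,\qquad\Phi=W*\sigma\,,\qquad P(\dd x)=\Phi(x)\sigma(\dd x)\,.\]
Thus $\sigma(\T)=L^d$ and $\na_iU_N=\na\Phi(x_i)$. The measure $P$ plays the role of the pressure.

The letter $Q$ denotes a cell, that is, one of the $L^d$ unit cubes which tile $\T$. Let $\mu$ be a non-negative measure. Since $W(0)=\max W>0$, cutting $Q$ into small cubes shows that
\begin{equation}\label{eq:subcube}
Q\text{ contains a cube }Q_0\text{ with }|Q_0|\geqslant c,\quad\mu(Q_0)\geqslant c\mu(Q),\quad\inf_{Q_0}W*\mu\geqslant c\mu(Q)\,.
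\end{equation}
In particular $\sigma(Q)^2\leqslant CP(Q)$. Conversely, $P(\T)\leqslant C\sum_Q\sigma(Q)^2$. We will use flat-convexity through
\[\cD(\mu):=-\iint\Delta W(x-x')\mu(\dd x)\mu(\dd x')=L^{-d}\sum_{\xi\in\frac{2\pi}L\mathbb Z^d}|\xi|^2\hat W(\xi)|\hat\mu(\xi)|^2\geqslant0\]
and, for Lipschitz $\chi$, through the identity
\begin{equation}\label{eq:IMS}
-\int\chi^2\Delta(W*\mu)\dd\mu=\cD(\chi\mu)-\frac12\iint(\chi(x)-\chi(x'))^2\Delta W(x-x')\mu(\dd x)\mu(\dd x')\,.
\end{equation}

For each scale $r\in\{R,2R,4R,\dots\}$ with $r\leqslant L$, fix a maximal $r/8$-separated set $\mathcal N_r\subset\T$. The admissible balls are the $B(y,r)$ with $y\in\mathcal N_r$, and $\T$ itself, seen as a ball of radius $dL$. Define
\[\cK_M(\mu)=\min_{\mathcal J}\sum_{B(y,r)\in\mathcal J}\frac1{r^2}\sum_{Q\subset B(y,4r)}\big(\ell^2+\mu(Q)^2\big)\,,\]
where $\mathcal J$ ranges over the families of admissible balls such that each cell with $\mu(Q)>M$ lies in one of them. This quantity controls both the capacity and the energy of the crowded region. The aim of this section is:

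\begin{prop}\label{prop:crowd}
We have $n\,\E_\nu\cK_M(\sigma)\leqslant C\cI+\negl$.
\end{prop}

If $L<2R$, no cell has mass larger than $M$. So we assume $L\geqslant2R$ until the end of the section.

\subsection{The cost of a pressure drop}

Let $\varphi\geqslant0$ be smooth, of integral $1$, supported in the unit ball and bounded below on $B(0,1/2)$ by a positive constant. Let $\varphi_{y,r}$ be the periodization of $r^{-d}\varphi((\cdot-y)/r)$. Fix a scale $r\leqslant L/2$ and points $y\in\mathcal N_r$, $y'\in\mathcal N_{2r}$ with $|y-y'|\leqslant r$. Interpolating the centre and the radius linearly, we can write
\[r^d(\varphi_{y,r}-\varphi_{y',2r})=\dive v\,,\]
where $v$ is supported in $B(y,3r)$ and $|\na^jv|\leqslant Cr^{1-j}$ for $j=0,1,2$. Let $B=B(y,6r)$. Let $\chi$ be a $1/r$-Lipschitz function with values in $[0,1]$, equal to $1$ on $B(y,4r)$ and to $0$ outside $B(y,5r)$.

\begin{lem}\label{lem:virial}
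For every configuration,
\[\Big|\int\dive v\,\dd P+2\int v\cdot\na\Phi\,\dd\sigma\Big|\leqslant C\sqrt{P(B)\cD(\chi\sigma)}+\frac CrP(B)\,.\]
\end{lem}

\begin{proof}
Let $T_{jk}(x)=\partial_k(x_jW(x))$. By symmetrization and a Taylor expansion of $v$,
\begin{align*}
2\int v\cdot\na\Phi\,\dd\sigma&=\iint(v(x)-v(x'))\cdot\na W(x-x')\sigma(\dd x)\sigma(\dd x')\\
&=-\int\dive v\,\dd P+\sum_{j,k}\int\partial_jv_k\;(T_{jk}*\sigma)\,\dd\sigma+O(P(B)/r)\,.
\end{align*}
On the support of $v$ we have $T_{jk}*\sigma=T_{jk}*(\chi\sigma)$. By the Sobolev embedding in each cell and the Cauchy--Schwarz inequality, each term of the sum is at most $C\sqrt{P(B)}\,\|T_{jk}*(\chi\sigma)\|_{H^d(\T)}$. As $|\hat T_{jk}|\leqslant|\xi||\na\hat W|$, it remains to see that
\[(1+|\xi|^2)^d|\na\hat W|^2\leqslant C\hat W\,.\]
This follows from the elementary bound $|\na f|^2\leqslant2\|\na^2f\|_\infty f$, valid for $f\geqslant0$, applied to the Schwartz function $f=(1+|\xi|^2)^d\hat W$.
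\end{proof}

Let $C_0$ be a constant, fixed in the next subsection. For $\ell^{9d}\leqslant t\leqslant N^2$, we say that $(y,y',r)$ is a \emph{$t$-drop} if
\[\int(\varphi_{y,r}-\varphi_{y',2r})\dd P\geqslant\frac t{3\ell}\qquad\text{and}\qquad P(B(y,7r))\leqslant C_0tr^d\,.\]

\begin{lem}\label{lem:drop}
Let $\cI_B=\E_\nu\sum_i\one_{x_i\in B}|b_i|^2$. Then
\[ntr^{d-2}\,\nu\big((y,y',r)\text{ is a $t$-drop}\big)\leqslant C\ell^{-2}\cI_B+\negl\,.\]
\end{lem}

\begin{proof}
\emph{Localization.} Let $s=tr^d$. Let $\chi_1$ be a $1/r$-Lipschitz cutoff, equal to $1$ on $B$ and to $0$ outside $B(y,7r)$. Set
\[S_1=\frac{3\ell}s\int\dive v\,\dd P\,,\qquad S_2=\frac1{C_0s}\int\chi_1\dd P\,,\qquad\theta=e^{-\ell^2(1-S_1)_+-\ell^2(S_2-1)_+}\,.\]
Write $\langle Y\rangle=\E_\nu[\theta Y]$ and $\Theta=\langle1\rangle+e^{-\ell^2/4}$. At a $t$-drop $\theta=1$, so it suffices to bound $\Theta$.

Outside $\mathcal A=\{S_1\geqslant1/2,\ S_2\leqslant2\}$ we have $\theta\leqslant e^{-\ell^2/2}$. All the quantities below, except the $b_i$, are bounded by fixed powers of $N$. So if one of them is at most $K\geqslant N^{-1}$ on $\mathcal A$, its bracket is at most $K\Theta$. On $\mathcal A$,
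\[P(B)\leqslant Cs\,,\qquad\sigma(B(y,5r))\leqslant Cs/\sqrt t\,.\]

Let $g$ satisfy $|g|\leqslant C$ and $|\na g|\leqslant C/r$. Differentiating $\int g\,\dd P=n^{-2}\sum_{i,j}g(x_i)W(x_i-x_j)$ and using $|v|\leqslant Cr$, $|\na v|\leqslant C$, we get
\[\Big|\sum_iv(x_i)\cdot\na_i\int g\,\dd P\Big|\leqslant CP(B)\,,\]
\[\sum_i\chi^2(x_i)\Big|\na_i\int g\,\dd P\Big|^2\leqslant\frac Cn\sum_{Q\subset B}\sigma(Q)^3\leqslant\frac CnP(B)^{3/2}\,.\]
Hence, on $\mathcal A$,
\begin{equation}\label{eq:theta}
\Big|\sum_iv(x_i)\cdot\na_i\ln\theta\Big|\leqslant C\ell^3\,,\qquad\sum_i\chi^2(x_i)|\na_i\ln\theta|^2\leqslant\frac{C\ell^6}{n\sqrt s}\leqslant1\,.
\end{equation}

\emph{Two integrations by parts.} For a Lipschitz vector field $(V_i)_i$ on $\T^N$,
\begin{equation}\label{eq:IPP}
\Big\langle\sum_iV_i\cdot\na\Phi(x_i)-\dive_iV_i\Big\rangle=\Big\langle\sum_iV_i\cdot(b_i+\na_i\ln\theta)\Big\rangle\,.
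\end{equation}
First take $V_i=v(x_i)$. Dividing by $n$ and using~\eqref{eq:theta}, the Cauchy--Schwarz inequality and $t\geqslant\ell^8$, we obtain
\begin{equation}\label{eq:first}
\Big|\Big\langle\int v\cdot\na\Phi\,\dd\sigma\Big\rangle\Big|\leqslant\frac{Cs\Theta}{\ell^2}+\frac{Cr}{\ell^2}\sqrt{s\Theta\,\cI_B/n}\,.
\end{equation}
Next take $V_i=(\chi^2\na\Phi)(x_i)$. The quantity in the left bracket of~\eqref{eq:IPP} is then
\[n\int\Big(\chi^2|\na\Phi|^2-2\chi\na\chi\cdot\na\Phi-\chi^2\Delta\Phi+\frac{\Delta W(0)}n\chi^2\Big)\dd\sigma\,.\]
By Young's inequality, $\chi^2|\na\Phi|^2$ absorbs the terms of~\eqref{eq:IPP} which are linear in $\na\Phi$. With~\eqref{eq:IMS} and~\eqref{eq:theta}, this leaves
\begin{equation}\label{eq:second}
\langle\cD(\chi\sigma)\rangle\leqslant\frac{\cI_B}n+C\Big(\frac1{r^2}+\frac1n\Big)s\Theta\leqslant\frac{\cI_B}n+\frac{Cs\Theta}{\ell^4}\,.
\end{equation}

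\emph{Conclusion.} We insert~\eqref{eq:first} and~\eqref{eq:second} in Lemma~\ref{lem:virial}. Since $S_1\geqslant1/2$ on $\mathcal A$ and $r\geqslant\ell^2$,
\[\frac{s\Theta}{6\ell}\leqslant\frac{Cs\Theta}{\ell^2}+\frac{Cr}{\ell^2}\sqrt{s\Theta\,\cI_B/n}+\negl\,.\]
For large $N$ this gives $s\Theta\leqslant Cr^2\ell^{-2}\cI_B/n+\negl$, as required.
\end{proof}

\subsection{Covering the crowded region}

\begin{proof}[Proof of Proposition~\ref{prop:crowd}]
Consider the levels $t=2^k\ell^{9d}\leqslant N^2$, $k\geqslant0$. Let $Y_t$ be the sum of $tr^{d-2}$ over all the $t$-drops. There are $O(\ell)$ levels and $O(\ell)$ scales, and at each scale the balls $B(y,6r)$ have bounded overlap. So Lemma~\ref{lem:drop} gives
\[n\,\E_\nu\sum_tY_t\leqslant C\cI+\negl\,.\]
We show that, for every configuration, $\cK_M(\sigma)\leqslant CY_t$ for some level $t$.

Let $r_*\in(L/2,L]$ be the largest scale, and choose a constant $c_0>0$ such that $c_0L^d\varphi_{y,r_*}\leqslant1/2$. Let $t$ be the smallest level with $P(\T)\leqslant c_0tL^d$. It exists since $P(\T)\leqslant CL^{2d}$.

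Call a cell $Q$ heavy if $\sigma(Q)^2>t\ell^{3d}$. For such a cell and each scale $r$, pick $y_r\in\mathcal N_r$ within distance $r/8$ of the centre of $Q$, and let $P_r=\int\varphi_{y_r,r}\dd P$. Then
\[P_R\geqslant cR^{-d}\sigma(Q)^2\geqslant t\,,\qquad P_{r_*}\leqslant t/2\,.\]
Let $r_1$ be the largest scale with $P_{r_1}\geqslant t$. There are at most $\log_2N\leqslant3\ell/2$ steps from $r_1$ to $r_*$. Thus $P_r-P_{2r}\geqslant t/(3\ell)$ for some $r\geqslant r_1$. Moreover $P(B(y_r,7r))\leqslant C_0tr^d$ for a suitable $C_0$: use $P_{32r}<t$ if $32r\leqslant r_*$, and the bound on $P(\T)$ otherwise. So each heavy cell lies in the ball $B(y,r)$ of some $t$-drop.

If $t=\ell^{9d}$, the heavy cells are those with $\sigma(Q)>M$. Taking for $\mathcal J$ the balls of the $t$-drops gives $\cK_M(\sigma)\leqslant CY_t$.

If $t>\ell^{9d}$, minimality gives $\sum_Q\sigma(Q)^2\geqslant ctL^d$. The cells which are not heavy contribute at most $(t\ell^{3d})^{1/2}L^d\leqslant\ell^{-3d}tL^d$ to this sum. The heavy ones contribute at most $CL^2Y_t$. Taking $\mathcal J=\{\T\}$, we get $\cK_M(\sigma)\leqslant CtL^{d-2}\leqslant CY_t$.
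\end{proof}

\section{Log-Sobolev inequality}\label{sec:LSI}

We keep the microscopic units, for any $L\geqslant1$. We identify $\nu_i$ with its Lebesgue density, and write $\Phi_i=\frac1n\sum_{j\neq i}W(\cdot-x_j)$ and $\cI_i=\cI(\nu_i|m_i)$. Thus $\sum_i\E_\nu\cI_i=\cI$.

\subsection{A noisy observation of the density}

Let $\delta=1/\lceil M^{d+5}\rceil$ and $T=\ell^2/\delta$. The choice of $p$ ensures that $T/n\leqslant\delta^{d+1}$. Cut the cells into boxes of side $\delta$; there are at most $N$ boxes in total. Given a configuration $\bx$, with any number of particles, we count the particles in each box and add independent noises of density $\frac\delta2e^{-\delta|s|}$. Let $k(z|\bx)$ be the density of the resulting vector. Deleting one particle hardly changes it:
\begin{equation}\label{eq:privacy}
e^{-\delta}\leqslant k(z|\bx_{\neq i})/k(z|\bx)\leqslant e^\delta\,.
\end{equation}
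We say that a configuration \emph{fits} $z$ if each of its counts is within $T$ of the corresponding entry of $z$.

Let $\bX\sim\nu$, let $Z$ be its noisy counts, and let $k(z)$ be the density of $Z$. Let $\mathcal G$ be the event that all the noises are at most $T-1$ in absolute value. On $\mathcal G$, $\bX$ and all the $\bX_{\neq i}$ fit $Z$. Call $z$ \emph{typical} if $\mathbb P(\mathcal G^c|Z=z)\leqslant N^{-2}$. Both $\mathbb P(\mathcal G^c)$ and $\mathbb P(Z\text{ is not typical})$ are $\negl$.

Fix a typical $z$. Define measures $\kappa_i$, and smooth functions $\mu>0$ and $u$ on $\T$, by
\[\kappa_i(\dd\bx_{\neq i})=\one_{\bx_{\neq i}\text{ fits }z}\frac{k(z|\bx_{\neq i})}{k(z)}\nu(\dd\bx_{\neq i})\,,\]
\[\mu=\frac1n\sum_i\int\nu_i\,\dd\kappa_i\,,\qquad e^u=\frac1n\sum_i\int\nu_ie^{\Phi_i}\dd\kappa_i\,.\]
They are an averaged density and an averaged chemical potential. Let $\mu^*(x)$ be the sum of $\mu(Q)$ over the cell of $x$ and the cells which touch it. Set
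\[\Omega=\{\mu^*\leqslant3^{d+1}M\}\,,\qquad\mathcal R(z)=\int_\Omega\mu|\na u|^2+\cK_{3M}(\mu)\,.\]

\begin{lem}\label{lem:noise}
For typical $z$ we have $\mu(\T)\leqslant2L^d$ and, whenever $\bx_{\neq i}$ fits $z$,
\begin{equation}\label{eq:close}
|\Phi_i-W*\mu|\leqslant C\delta(1+\mu^*)\,,\qquad|u-\ln\mu-W*\mu|\leqslant C\delta(1+\mu^*)\,.
\end{equation}
Moreover, $n\,\E[\mathcal R(Z)\one_{Z\text{ typical}}]\leqslant C\cI+\negl$.
\end{lem}

\begin{proof}
Let $q$ be a box. By~\eqref{eq:privacy}, $n\mu(q)$ is within a factor $e^{\pm\delta}$ of
\[\E\Big[\sum_i\one_{X_i\in q}\one_{\bX_{\neq i}\text{ fits }z}\,\Big|\,Z=z\Big]\,.\]
This gives the bound on $\mu(\T)$. As $z$ is typical, this expectation is within $T$ of $z_q$. So the measure $\sigma$ of any configuration which fits $z$ satisfies
\begin{equation}\label{eq:box}
|\sigma(q)-\mu(q)|\leqslant2\delta\mu(q)+2T/n\leqslant2\delta(\mu(q)+\delta^d)\,.
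\end{equation}
Since $W$ is Lipschitz and has range $1$, the first bound in~\eqref{eq:close} follows. So does the second one, because $e^u/\mu$ is an average of the $e^{\Phi_i}$.

On $\mathcal G$, \eqref{eq:box} gives $\mu(Q)\leqslant2\sigma(Q)+1$ for all cells, hence $\cK_{3M}(\mu)\leqslant C\cK_M(\sigma)$. Therefore $\cK_{3M}(\mu)\leqslant C\E[\cK_M(\sigma)|Z=z]$, and Proposition~\ref{prop:crowd} bounds this part of $\mathcal R$.

Finally $\na\ln(\nu_ie^{\Phi_i})=b_i$. By the Cauchy--Schwarz inequality,
\[e^u|\na u|^2\leqslant\frac1n\sum_i\int\nu_ie^{\Phi_i}|b_i|^2\dd\kappa_i\,.\]
On $\Omega$, \eqref{eq:close} gives $\mu e^{\Phi_i-u}\leqslant2$. Thus $n\int_\Omega\mu|\na u|^2\leqslant2\sum_i\int\cI_i\,\dd\kappa_i$, whose integral against $k(z)\dd z$ is at most $2\cI$.
\end{proof}

\subsection{Removing the error}

The error in~\eqref{eq:close} is small, but we have no useful bound on its gradient. We remove it by correcting $\mu$. Let $\mathcal J$ be optimal in $\cK_{3M}(\mu)$, and now set
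\[\chi=\min\Big(1,\ \min_{B(y,r)\in\mathcal J}\frac1r\mathrm{dist}\big(\cdot,B(y,2r)\big)\Big)\,,\qquad A=\{\chi<1\}\,.\]
The support of $\chi$ lies in the interior of $\Omega$, and $A$ is covered by the balls $B(y,3r)$. Summing over the balls of $\mathcal J$, we get
\begin{align}
\int\mu|\na\chi|^2+\iint(\chi(x)-\chi(x'))^2|\Delta W(x-x')|\mu(x)\mu(x')\dd x\,\dd x'&\leqslant C\mathcal R(z)\,,\label{eq:chi1}\\
\sum_{Q\cap A\neq\emptyset}\int_Q(\ell+\mu^*)(1+\mu)&\leqslant CL^2\mathcal R(z)\,.\label{eq:chi2}
\end{align}

\begin{lem}\label{lem:det}
There is a constant $K$ with the following property. For each typical $z$ there is a smooth $\psi\geqslant0$ such that $|\psi-W*\mu|\leqslant1$ and
\[\int\chi^2\mu|\na\psi|^2+\frac1{L^2}\int_{\{\psi>K\}}(1+\mu^*)(1+\mu)\leqslant C\mathcal R(z)\,.\]
\end{lem}

\begin{proof}
Functions on $\Omega$ are extended by $0$.

\emph{Step 1: a linear estimate.} Let $g,h\in L^\infty(\Omega)$ satisfy $h+W*(\mu h)=g$ on $\Omega$. Fix $x_0\in\Omega$ and let $\omega=e^{-\gamma|\cdot-x_0|}$ with $\gamma\leqslant1$. We multiply the equation by $\omega^2\mu h$ and integrate. Symmetrizing as in~\eqref{eq:IMS}, and using $\hat W\geqslant0$ and $W*\mu\leqslant CM$ on $\Omega$, we find
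\[\int\omega^2\mu h\;W*(\mu h)\geqslant-C\gamma^2M\int\omega^2\mu h^2\,.\]
With $\gamma=c/\sqrt M$, it follows that
\[\int\omega^2\mu h^2\leqslant4\|g\|_\infty^2\int_\Omega\omega^2\mu\leqslant CM^{1+d/2}\|g\|_\infty^2\,.\]
The Cauchy--Schwarz inequality then bounds $W*(\mu h)(x_0)$, and we get $\|h\|_\infty\leqslant CM^{1+d/4}\|g\|_\infty$. The map $h\mapsto W*(\mu h)$ is compact on $L^\infty(\Omega)$. By the Fredholm alternative, the solution operator $\mathcal S:g\mapsto h$ is well defined, with norm at most $CM^{1+d/4}$.

\emph{Step 2: the corrected density.} Let $g=u-\ln\mu-W*\mu$ on $\Omega$. By~\eqref{eq:close}, $\|g\|_\infty\leqslant CM^{-d-4}$. For large $N$, the map
\[h\mapsto\mathcal S\big(g-W*(\mu(e^h-1-h))\big)\]
is thus a contraction of the ball of radius $M^{-3-d/2}$ in $L^\infty(\Omega)$. Let $h$ be its fixed point, $\tilde\mu=\mu e^h$ and $\psi=W*\tilde\mu$. Then $\mu/2\leqslant\tilde\mu\leqslant2\mu$, $|\psi-W*\mu|\leqslant1$, and
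\[\ln\tilde\mu+\psi=u\quad\text{on }\Omega\,.\]
In the interior of $\Omega$, $\tilde\mu$ is therefore smooth and $\na\tilde\mu+\tilde\mu\na\psi=\tilde\mu\na u$. We integrate this against $\chi^2\na\psi$:
\[\int\chi^2\tilde\mu|\na\psi|^2-\int\chi^2\tilde\mu\Delta\psi=\int\chi\tilde\mu\,\na\psi\cdot(\chi\na u+2\na\chi)\,.\]
By Young's inequality, \eqref{eq:IMS} and~\eqref{eq:chi1},
\begin{equation}\label{eq:dissip}
\int\chi^2\tilde\mu|\na\psi|^2+\cD(\chi\tilde\mu)\leqslant C\mathcal R(z)\,.
\end{equation}

\emph{Step 3: the excess density.} The function $\Psi=W*(\chi\tilde\mu)$ has mean $\bar\Psi\leqslant4a$. Since $\hat W^2\leqslant a\hat W$, we have $\int(\Psi-\bar\Psi)^2\leqslant CL^2\cD(\chi\tilde\mu)$. We apply~\eqref{eq:subcube} to $\chi\tilde\mu$ in the cells which do not meet $A$, and~\eqref{eq:chi2} in the others. With~\eqref{eq:dissip}, this gives a constant $K_0$ such that
\[\sum_Q(\mu(Q)-K_0)_+^2\leqslant CL^2\mathcal R(z)\,.\]
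Note that $\psi\leqslant1+C\mu^*$. Let $Q$ meet $\{\psi>K\}$, and let $Q'$ have the largest mass among $Q$ and its neighbours. If the constant $K$ is large, then $\mu(Q')\geqslant2K_0+1$, and so $\int_Q(1+\mu^*)(1+\mu)\leqslant C(\mu(Q')-K_0)_+^2$. Summing over $Q$ concludes.
\end{proof}

\subsection{Defective inequality and tightening}

We first record two crude bounds. We have $|\Phi_i|+|\na\Phi_i|\leqslant CN$, hence $\int|\na\sqrt{\nu_i}|^2\leqslant C(\cI_i+N^2)$. The Gagliardo--Nirenberg inequality, summed over the cells, gives $\int\nu_i^{1+2/d}\leqslant C(\cI_i+N^2)$. Besides, $\ln\nu_i\leqslant10d\ell+\frac d2N^{-20}\nu_i^{2/d}$, and $\dd\nu_i/\dd m_i\leqslant L^d\nu_ie^{\Phi_i}$ by~\eqref{eq:qPhi}. Thus, for every Borel set $A_0\subset\T$,
\begin{equation}\label{eq:crude}
\int_{A_0}\ln\frac{\dd\nu_i}{\dd m_i}\dd\nu_i\leqslant\int_{A_0}(C\ell+\Phi_i)\dd\nu_i+\frac{C(\cI_i+N^2)}{N^{20}}\,,\qquad\cH(\nu_i|m_i)\leqslant C(\cI_i+N^2)\,.
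\end{equation}
The next lemma is our substitute for a uniform conditional LSI. Set $A'=A\cup\{\psi>K\}$.

\begin{lem}\label{lem:one}
If $z$ is typical and $\bx_{\neq i}$ fits $z$, then
\[\cH(\nu_i|m_i)\leqslant C\Big(L^2\cI_i+\int\Xi\,\dd\nu_i+\pi(A')+N^{-18}\Big)\,,\]
where $\Xi=L^2|\na\chi|^2+L^2\chi^2|\na\psi|^2+(1+\mu^*)\one_{A'}+\ell\one_A$.
\end{lem}

\begin{proof}
Write $\nu_i=g^2m_i$, $\psi_K=(\psi-K)_+$ and $f=\chi ge^{-\psi_K/2}$. On $\Omega$, $|\Phi_i-\psi_K|\leqslant K+2$. So by~\eqref{eq:qPhi} the measures $m_i$ and $e^{-\psi_K}\pi$ are comparable there, up to constants. Everywhere, $m_i\leqslant e^a\pi$.

Let $s=\int f^2\dd\pi+\nu_i(A')$. Since $f=g$ outside $A'$, we have $c\leqslant s\leqslant C$. Let $\phi(x)=x\ln(x/s)-x+s\geqslant0$. By the LSI for $\pi$,
\begin{equation}\label{eq:flat}
\int\phi(f^2)\dd\pi\leqslant\Ent_\pi(f^2)+\nu_i(A')\leqslant CL^2\cI_i+C\int\Xi\,\dd\nu_i\,.
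\end{equation}
We have $\cH(\nu_i|m_i)\leqslant\int\phi(g^2)\dd m_i$. Outside $A'$, this integral is at most $e^a\int\phi(f^2)\dd\pi$. On $A'$, it is at most
\[\int_{A'}\ln(g^2/s)\dd\nu_i+C\pi(A')\,.\]
The part of the last integral over $A$ is bounded by~\eqref{eq:crude}, as $\Phi_i\leqslant C(1+\mu^*)$. On $A'\setminus A$, we have $\ln(g^2/s)=\ln(f^2/s)+\psi_K$, and $\nu_i$ is comparable to $f^2\pi$. Since $x\ln_+(x/s)\leqslant\phi(x)+x$, this part is at most
\[C\int\phi(f^2)\dd\pi+C\int_{A'}(1+\mu^*)\dd\nu_i\,.\]
We conclude with~\eqref{eq:flat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:LSI}]
For typical $z$, we integrate Lemma~\ref{lem:one} against $\kappa_i$ and sum over $i$. By definition $\sum_i\int\nu_i\dd\kappa_i=n\mu$, whose total mass is at most $2N$. By~\eqref{eq:chi1}, \eqref{eq:chi2} and Lemma~\ref{lem:det},
\[n\int\Xi\mu+N\pi(A')\leqslant CnL^2\mathcal R(z)\,.\]
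Hence
\[\sum_i\int\cH(\nu_i|m_i)\dd\kappa_i\leqslant CL^2\Big(\sum_i\int\cI_i\,\dd\kappa_i+n\mathcal R(z)\Big)+CN^{-17}\,.\]
We integrate over typical $z$ against $k(z)\dd z$ and use Lemma~\ref{lem:noise}. It remains to treat the pairs $(\bx_{\neq i},z)$ such that $z$ is not typical or $\bx_{\neq i}$ does not fit $z$. By~\eqref{eq:privacy} they have mass $\negl$ under $\nu(\dd\bx_{\neq i})k(z|\bx_{\neq i})\dd z$, and for them we use the second bound of~\eqref{eq:crude}. Altogether,
\[\sum_i\E_\nu\cH(\nu_i|m_i)\leqslant CL^2\cI+CN^{-17}\,.\]
Theorem~\ref{thm:AT} applies to $w(x,y)=L^dW(x-y)$ with $\lambda=0$, because $(1+\|w\|_\infty)/N\leqslant C/n$. Thus $\cH(\nu|m_*^N)\leqslant CL^2\cI+CN^{-17}$. Back on the unit torus, by homogeneity and density, for large $N$ and all Lipschitz $f$,
\begin{equation}\label{eq:defective}
\Ent_{m_*^N}(f^2)\leqslant C\int|\na f|^2\dd m_*^N+\frac{\ln2}2\int f^2\dd m_*^N\,.
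\end{equation}

Suppose that $f$ vanishes on a set of measure at least $1/2$. By Jensen's inequality the left-hand side of~\eqref{eq:defective} is at least $\ln2\int f^2\dd m_*^N$, so that $\int f^2\dd m_*^N\leqslant C\int|\na f|^2\dd m_*^N$. Applying this to the positive and negative parts of a function minus its median gives a Poincar\'e inequality. Its constant is independent of $N$ and $\varepsilon$. Together with~\eqref{eq:defective}, it yields the LSI by \cite[Proposition 5.1.3]{BGL}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BBD} R. Bauerschmidt, T. Bodineau and B. Dagallier. A criterion on the free energy for log-Sobolev inequalities in mean-field particle systems. Preprint, 2025.

\bibitem{BeckerMenegaki} S. Becker and A. Menegaki. Spectral gaps for mean-field Coulomb gases. arXiv:2608.21215.

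\bibitem{BCDP} A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.} 232, 2006.

\bibitem{CMT} P. Caputo, G. Menz and P. Tetali. Approximate tensorization of entropy at high temperature. arXiv:1405.0608.

\bibitem{CNZ} S. Chewi, A. Nitanda and M. S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. Preprint, 2024.

\bibitem{CT} J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.

\bibitem{DGR} M. G. Delgadino, R. S. Gvalani and M. Rosenzweig. The mean-field limit of the log Sobolev constant. arXiv:2612.41399.

\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{Theory of Cryptography Conference}, 2006.

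\bibitem{FP} A. Figalli and R. Philipowski. Convergence to the viscous porous medium equation and propagation of chaos. \emph{ALEA} 4, 2008.

\bibitem{GJMPPS} A. G\"obel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins and L. Schiller. Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009.

\bibitem{GLNW} A. Guillin, W. Liu, B. Nectoux and L. Wu. From one particle to $N$ particles: uniform transport-information and log-Sobolev inequalities for Coulomb gases on the torus. arXiv:2610.35350.

\bibitem{GLWZ} A. Guillin, W. Liu, L. Wu and C. Zhang. Uniform Poincar\'e and logarithmic Sobolev inequalities for mean field particle systems. \emph{Ann. Appl. Probab.} 32, 2022.

\bibitem{KKO} Y. Kondratiev, T. Kuna and N. Ohlerich. Spectral gap for Glauber type dynamics for a special class of potentials. \emph{Electron. J. Probab.} 18, 2013.

\bibitem{LMG} P.-L. Lions and S. Mas-Gallic. Une m\'ethode particulaire d\'eterministe pour des \'equations diffusives non lin\'eaires. \emph{C. R. Acad. Sci. Paris S\'er. I} 332, 2001.

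\bibitem{LuYau} S. L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. \emph{Comm. Math. Phys.} 156, 1993.

\bibitem{Marton} K. Marton. An inequality for relative entropy and logarithmic Sobolev inequalities in Euclidean spaces. arXiv:1206.4868.

\bibitem{Monmarche} P. Monmarch\'e. Uniform log-Sobolev inequalities for mean field particles beyond flat-convexity. arXiv preprint, September 2024.

\bibitem{Monmarche2} P. Monmarch\'e. Equivalence between $N$-particle log-Sobolev inequalities and non-linear {\L}ojasiewicz inequalities for a class of mean field systems. arXiv:2609.06574.

\bibitem{Oelschlager} K. Oelschl\"ager. A law of large numbers for moderately interacting diffusion processes. \emph{Z. Wahrsch. Verw. Gebiete} 69, 1985.

\bibitem{Rosenzweig} M. Rosenzweig. Uniform logarithmic Sobolev inequalities for the 2D Coulomb gas at the diffusive temperature scale. arXiv:2608.24863.

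\bibitem{Varadhan} S. R. S. Varadhan. Scaling limits for interacting diffusions. \emph{Comm. Math. Phys.} 135, 1991.

\bibitem{Wang} S. Wang. Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. arXiv:2408.03283.

\end{thebibliography}

\end{document}
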